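\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{How Efficient Can Deadline Oblivious Scheduling Be?\\ Exact Ratios for Every Concave Reward\\ and Lifetime Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many real-time applications, a Base Station (BS) earns a concave reward for the part of each job that it delivers before a hard deadline. ElAzzouni, Ekici and Shroff showed that, over time-varying convex rate regions, a scheduler that never reads deadlines can be about $3.6$-competitive when jobs are large. Known results on online concave allocation lower this to $e/(e-1)$, and further for particular rewards, but they ignore that real-time jobs are short-lived. We first determine the optimal competitive ratio $\gamma(F,D)$ for every non-decreasing concave reward $F$ and every known bound $D\le\infty$ on job lifetimes. More generally, we consider all guarantees on the total reward that are sums of per-job targets, non-increasing in the job's lifetime. Such a guarantee is achievable without deadlines if and only if it passes an explicit family of single-user tests, and a deterministic Tangent Deadline Oblivious (TDO) algorithm then achieves it. We next evaluate this characterization. For every reward with finite job size and finite initial slope, and every finite $D$, TDO strictly beats the best lifetime-independent ratio. For the uncapped reward $y^\alpha$, $0<\alpha<1$, the gain is of order $D^{-2/3}$, and we find its leading constant. Finally, for worst-case rewards, we find the exact trade-off between the targets of jobs that respect a lifetime estimate and of jobs that outlive it.
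\end{abstract}

\section{Introduction}
Interactive video, cloud gaming and virtual reality produce jobs that lose their value a few slots after reaching the BS. A partly delivered job is still useful, with diminishing returns. The BS must share a changing rate region among such jobs without knowing future arrivals or channels, and often without knowing when each job will expire.

ElAzzouni, Ekici and Shroff \cite{ees} posed this as an online convex program. Their Deadline Oblivious (DO) algorithm has a competitive ratio that tends to $3+1/(e-1)\approx3.58$ as the fraction of a job that fits in one slot tends to zero. Better constants follow from the literature on online allocation, reviewed below. Those constants are tight on inputs where a job stays active for arbitrarily many slots. A real-time traffic class, however, has a delay budget, so its jobs are short-lived even if the system runs forever. This leads us to ask: ``\textbf{For given rewards and lifetimes, exactly which guarantees can a deadline oblivious scheduler offer?}''

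We answer this question for divisible service over arbitrary compact, convex, downward closed rate regions. Our contributions are the following.
\begin{enumerate}
\item We let each job carry a target that depends on its offline service and is non-increasing in its lifetime, and we ask the total online reward to cover the sum of the targets. Theorem \ref{key} characterizes the achievable targets and shows that one deterministic algorithm, TDO, meets all of them. Corollary \ref{ratio} gives the optimal ratio $\gamma(F,D)$ for each reward $F$ and known lifetime bound $D$. Jobs of different classes may overlap freely, and need not be large.
\item For every reward with finite job size and finite initial slope, $\gamma(F,D)$ is strictly increasing in $D$ (Theorem \ref{strict}). For these rewards and finite $D$, TDO therefore beats every lifetime-independent guarantee. For $F(y)=y^\alpha$ with $0<\alpha<1$ and no size limit, Theorem \ref{power} gives, as $D\to\infty$,
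\[
\gamma(F,D)=\alpha^{-\alpha}\Big(1-\frac{(1-\alpha)(2\pi^2\alpha)^{1/3}+o(1)}{D^{2/3}}\Big).
\]
\item We determine which lifetime-dependent fractions of the offline reward can be guaranteed for all rewards at once (Theorem \ref{profiles}). This gives the exact trade-off under inaccurate lifetime estimates (Corollary \ref{estimate}) and shows what is lost by not knowing deadlines (Corollary \ref{price}).
\end{enumerate}

Devanur and Jain \cite{dj} found the optimal ratio for each concave reward in online matching with an unbounded number of rounds. Eghbali and Fazel \cite{ef} attain it over general convex decision sets. Once job sizes are folded into the rewards, their result already gives $e/(e-1)$ in the present model, so we do not claim that constant as new. It has been extended to non-separable objectives by Patton \cite{patton}, and rederived through martingale inequalities in \cite{kmps}. Feng and Niazadeh \cite{fn} obtain the optimal fraction $1-(1-1/K)^K$ for weighted matching and configuration allocation when the \emph{whole input} has $K$ stages. The same constant appears for unit packets with known deadlines and lifetimes at most $K$ \cite{jez}. It is the worst case of our result over all rewards.

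Two recent lines of work are closest to our methods. Lindermayr, Megow and Paul \cite{lmp} study multi-stage allocation with predictions and capped linear rewards. They use history-dependent penalties that are just large enough to maintain a dual certificate. TDO follows the same principle, and for capped linear rewards with a constant target it reduces to their rule for non-predicted vertices. Banerjee, Deo-Campo Vuong and Kleinberg \cite{bdk1,bdk2} prove that water-filling is minimax optimal for symmetric objectives. They treat simplex regions, where the number of rounds may be fixed, and polymatroid regions. Their worst cases are nested instances, which give a variational formula of the same kind as \eqref{gamma}. We show that such instances decide achievability even with unequal rewards, arbitrary convex regions, overlapping windows on an unbounded horizon, and lifetime-dependent targets.

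\section{System Model}
We use the model of \cite{ees}. Time is slotted, $t=1,\dots,T$, and $T$ is unknown. Job $j$ is active from slot $a_j$ to slot $d_j\le T$, and its \emph{lifetime} is $L_j=d_j-a_j+1$. It has an intended user, a size $Y_j\in(0,\infty]$ and a reward function $f_j$. We assume that $f_j$ is continuous, concave, non-decreasing and not identically zero, with $f_j(0)=0$.

In slot $t$ the BS observes a non-empty, compact, convex set $\mathbf R[t]$ of non-negative rate vectors for the finitely many active jobs, and picks $\mathbf x_t\in\mathbf R[t]$. A region for the users induces one for the jobs, by adding up the rates of each user's jobs. Rates can always be lowered, that is, $\mathbf R[t]$ is downward closed.

A \emph{deadline oblivious} algorithm learns $d_j$ only after job $j$ has expired. On arrival it is told $f_j$, $Y_j$ and a bound $D_j\ge L_j$, such as the delay budget of the job's traffic class. We allow $D_j=\infty$, which conveys no information and is the setting of \cite{ees}. A \emph{deadline aware} algorithm is also told $d_j$.

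\section{Problem Formulation}
Put $F_j(y)=f_j(\min\{y,Y_j\})$. This function has all the properties assumed of $f_j$, and from now on we call it the reward. Service beyond $Y_j$ can be withheld online without changing $F_j$. The problem with size constraints is therefore equivalent to maximizing
\begin{equation}\label{primal}
P=\sum_jF_j(X_j),\qquad X_j=\sum_{t=a_j}^{d_j}x_{tj},
\end{equation}
subject only to $\mathbf x_t\in\mathbf R[t]$ for all $t$. An algorithm is $\gamma$-competitive if $\E P\ge P^*/\gamma$ on every instance, where $P^*$ is the offline optimum. We study a finer notion.

\begin{definition}[Targets]
A \emph{class} $(F,D,H)$ consists of a reward $F$, a lifetime bound $D\le\infty$, and functions $H_k:[0,\infty)\to[0,\infty)$ for integers $1\le k\le D$, with $H_k(0)=0$ and $H_1\ge H_2\ge\cdots$. Each job reveals its class on arrival. An algorithm \emph{meets the targets} if
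\begin{equation}\label{targets}
\E P\ \ge\ \sum_jH_{j,L_j}(X_j^*)
\end{equation}
on every instance and for every feasible offline schedule $\mathbf x^*$ of \eqref{primal}, whose totals we denote by $X_j^*$.
\end{definition}

The choice $H_k=F/\gamma$ expresses $\gamma$-competitiveness. The choice $H_k=c_kF$ counts a fraction $c_k$ of the offline reward earned from jobs of lifetime $k$. Note that \eqref{targets} concerns the total reward and promises no service to an individual job.

\subsection*{Single-User Tests}
Imagine many jobs of one class that arrive together for one user. A fraction $h_k$ of the remaining jobs expires after slot $k$, and that slot has just enough capacity to give $z_k$ to each expiring job. A scheduler that cannot recognize these jobs and shares equally gives $h_kz_k$ to every remaining job.

\begin{definition}[Tests]
A \emph{test} of length $m<\infty$ consists of $h_1,\dots,h_m\in[0,1]$ with $h_m=1$, and $z_1,\dots,z_m\ge0$. We write
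\[
s_k=\prod_{i<k}(1-h_i),\quad q_k=s_kh_k,\quad x_k=h_kz_k,
\]
and $y_k=x_1+\dots+x_k$. Let $L$ be random with $\Pr(L=k)=q_k$. A class is \emph{admissible} if every test of length at most $D$ satisfies
\begin{equation}\label{test}
\E H_L(z_L)\le\E F(y_L).
\end{equation}
\end{definition}

Since $\Pr(L\ge k)=s_k$ and $s_kx_k=q_kz_k$, we have $\E y_L=\E z_L$. The targets $H_k=F/\gamma$ are admissible exactly when $\gamma$ is at least
\begin{equation}\label{gamma}
\gamma(F,D)=\sup\frac{\E F(z_L)}{\E F(y_L)},
\end{equation}
where the supremum is over tests of length at most $D$ with $\E z_L>0$. The next lemma is our tool for verifying \eqref{test}.

\begin{lemma}[Weak Duality]\label{weak}
Given a test and real numbers $\lambda_k$, put $S_k=\sum_{i\le k}\lambda_ix_i$. If $H_k(z_k)\le F(y_k)-S_k+\lambda_kz_k$ for all $k$, then \eqref{test} holds.
\end{lemma}
\begin{proof}
Take expectations at $k=L$, and use $\E S_L=\sum_ks_k\lambda_kx_k=\E[\lambda_Lz_L]$.
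\end{proof}

Admissibility is necessary, by the symmetry argument for nested instances that goes back to \cite{kvv}.

\begin{theorem}[Converse]\label{converse}
If a class is not admissible, no randomized deadline oblivious algorithm meets its targets, even for one user. If in addition $H_k$ does not depend on $k$ and the number of users is unrestricted, no randomized deadline aware algorithm meets them either.
\end{theorem}
\begin{proof}
Take a test that violates \eqref{test}. Both sides are continuous in $h$, so we may take $h$ rational. Choose $n$ such that every $nq_k$ is an integer. Release $n$ jobs in slot $1$, and assign their lifetimes uniformly at random subject to $nq_k$ jobs having lifetime $k$. Let the total rate in slot $k$ be limited to $nq_kz_k$. Offline, each job of lifetime $k$ can receive $z_k$, which makes the right side of \eqref{targets} equal to $n\E H_L(z_L)$.

Fix $k\le l$ with $q_l>0$. Given the algorithm's coins and the active sets of slots $1,\dots,k$, each job active in slot $k$ has lifetime $l$ with probability $q_l/s_k$. The expected service given in slot $k$ to jobs of lifetime $l$ is thus at most $nq_kz_kq_l/s_k=nq_lx_k$. Summing over $k\le l$, these $nq_l$ jobs receive at most $y_l$ each on average. Jensen's inequality gives $\E P\le n\E F(y_L)$, so \eqref{targets} fails for some assignment.

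For the second claim, give every job its own user and the deadline $m$. Let that user's rate drop to zero for good when the lifetime assigned above ends. The deadlines then reveal nothing, and the same computation applies.
\end{proof}

\section{Tangent Deadline Oblivious (TDO) Algorithm}
\subsection{Algorithm}
As is usual in online primal-dual methods \cite{bn}, we let jobs buy rate with virtual money. Consider a job in its $k$th active slot that has received $y$ and paid $S$ so far. If it now receives $x$, its reward net of past payments is
\[
M(x)=F(y+x)-S.
\]
At unit price $\lambda$ it keeps the surplus $M(x)-\lambda x$. We want this surplus, together with the cost $\lambda z$ of any offline service $z$, to cover $H_k(z)$. In other words, the line of slope $\lambda$ through $(x,M(x))$ must lie above $H_k$. A low price leaves more surplus for later slots, so we take the slope of the tangent to the right:
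\begin{equation}\label{curve}
p(x)=\sup_{z>x}\frac{H_k(z)-M(x)}{z-x},\qquad\Phi(x)=\int_0^xp(v)\,dv.
\end{equation}
TDO clears the market for these price curves in each slot. We call an active job \emph{blocked} in slot $t$ if its rate is zero throughout $\mathbf R[t]$. The set of supergradients of $\Phi$ on $[0,\infty)$ is denoted by $\partial\Phi$.

\begin{algorithm}
\caption{TDO Algorithm}
\For{$t=1$ \KwTo $T$}{
Observe $\mathbf R[t]$, and set $y_j=S_j=0$ for new jobs\;
Set $x_{tj}=\lambda_{tj}=0$ for blocked jobs\;
For the other active jobs, form $\Phi_j$ by \eqref{curve} with $k=t-a_j+1$\;
Find $\mathbf x_t$ maximizing $\sum_j\Phi_j(x_j)$ over $\mathbf R[t]$, and $\lambda_{tj}\in\partial\Phi_j(x_{tj})$ such that $\mathbf x_t$ also maximizes $\langle\boldsymbol\lambda_t,\mathbf x\rangle$ over $\mathbf R[t]$\;
Transmit $\min\{x_{tj},(Y_j-y_j)^+\}$ of each job $j$\;
Set $y_j\leftarrow y_j+x_{tj}$ and $S_j\leftarrow S_j+\lambda_{tj}x_{tj}$\;
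}
\end{algorithm}

\subsection{Analysis}
The rule makes sense only while $M\ge H_k$. The first lemma shows that this inequality also makes line 5 a concave maximization. The second shows that a job of an admissible class never loses it, whatever rates the job receives.

\begin{lemma}\label{tangent}
Suppose that $M\ge H_k$ on $[0,\infty)$. Then $0\le p\le M'_+$, and $p$ is non-increasing and right-continuous. Hence $\Phi$ is finite, continuous and concave, and $\partial\Phi(x)$ consists of the real numbers in $[p(x),p(x-)]$, where $p(0-)=\infty$. Every $\lambda\in\partial\Phi(x)$ satisfies
\begin{align}
H_k(z)&\le M(x)+\lambda(z-x)\quad\text{for all }z\ge0,\label{dom}\\
M(0)&\le M(x)-\lambda x.\label{mono}
\end{align}
\end{lemma}
\begin{proof}
Letting $z\to\infty$ in \eqref{curve} and using $H_k\ge0$ gives $p\ge0$. Concavity of $M$ and $H_k\le M$ give $p\le M'_+$, so $\Phi(x)\le M(x)-M(0)$. For $x<x'<z$, the same two facts give
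\[
M(x')\ge\frac{(z-x')M(x)+(x'-x)H_k(z)}{z-x},
\]
which rearranges to
\[
\frac{H_k(z)-M(x')}{z-x'}\le\frac{H_k(z)-M(x)}{z-x}.
\]
Thus $p(x')\le p(x)$. Each quotient is continuous in $x<z$, so $p(x+)\ge p(x)$, and $p$ is right-continuous.

For $z>x$, \eqref{dom} follows from $\lambda\ge p(x)$. For $z=x$ it is the hypothesis. For $z<x$, we have $\lambda\le p(x-)\le M'_-(x)$, and therefore $H_k(z)\le M(z)\le M(x)+\lambda(z-x)$. The last inequality at $z=0$ is \eqref{mono}, which is trivial if $x=0$.
\end{proof}

To see how much a job can afford to have paid, we use a value function, as in Burkholder's method for sharp inequalities \cite{osekowski}. For $k\le D$, let
\[
W_k(y)=\inf\E\big[F(y+y_L)-H_{k-1+L}(z_L)\big],
\]
where the infimum is over tests of length at most $D-k+1$. The function $W_k$ is non-decreasing, and admissibility says that $W_1(0)\ge0$.

\begin{lemma}\label{reserve}
If $S\le W_k(y)$, then $M\ge H_k$. If also $k<D$, then $S\le W_{k+1}(y)$, and
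\[
S+\lambda x\le W_{k+1}(y+x)\quad\text{for all }x\ge0,\ \lambda\in\partial\Phi(x).
\]
\end{lemma}
\begin{proof}
The test of length one with $z_1=x$ gives $S\le F(y+x)-H_k(x)$, which is the first claim.

Now let $k<D$, $z>x\ge0$ and $h=x/z$. Take any test in the definition of $W_{k+1}(y+x)$, and let $w$ be its value there. Placing the step $(h,z)$ in front of it produces a test for $W_k(y)$. Hence
\[
S\le h\big(F(y+x)-H_k(z)\big)+(1-h)w.
\]
Since $h/(1-h)=x/(z-x)$, this reads
\[
w\ge S+x\,\frac{H_k(z)-M(x)}{z-x}.
\]
Taking $x=0$ gives $W_{k+1}(y)\ge S$. For $x>0$, optimizing over the test and over $z$ gives $W_{k+1}(y+x)\ge S+xp(x)$. Apply this bound at $x'\in(0,x)$, use the monotonicity of $W_{k+1}$, and let $x'\uparrow x$. We obtain $W_{k+1}(y+x)\ge S+xp(x-)\ge S+\lambda x$.
\end{proof}

\begin{lemma}[Properties of TDO]\label{props}
If all classes are admissible, TDO is well defined. Let $u_{tj}=F_j(y_j)-S_j$ be the surplus of job $j$ after slot $t$. Then $u_{tj}$ is non-negative and non-decreasing in $t$. Whenever $j$ is active and not blocked, $\lambda_{tj}\ge0$ and
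\begin{equation}\label{cover}
H_{j,L_j}(z)\le u_{tj}+\lambda_{tj}z\quad\text{for all }z\ge0.
\end{equation}
\end{lemma}
\begin{proof}
We show by induction on $t$ that every job starts its $k$th slot with $S\le W_k(y)$. On arrival this is admissibility. If it holds in slot $t$, Lemmas \ref{reserve} and \ref{tangent} show that each $\Phi_j$ is continuous and concave, so a maximizer $\mathbf x_t$ exists.

Discard the blocked coordinates. Each remaining coordinate is non-negative and not identically zero on $\mathbf R[t]$, so it is positive on the relative interior of $\mathbf R[t]$. We use the following optimality condition \cite[Theorem 27.4]{rock}: if the relative interiors of a convex set and of the domain of a proper concave function meet, then every maximizer over the set has a supergradient that is normal to the set. This supergradient is the vector $\boldsymbol\lambda_t$ of line 5. Lemma \ref{reserve} now carries the invariant to the next slot, for blocked jobs as well.

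The surplus starts at zero. In each slot it changes from $M(0)$ to $M(x)-\lambda x$, so by \eqref{mono} it never decreases. Finally, \eqref{cover} follows from \eqref{dom} and $H_{j,L_j}\le H_{j,k}$.
\end{proof}

\begin{theorem}[Key Theorem]\label{key}
For any set of classes, the following are equivalent.
\begin{enumerate}
\item Some randomized deadline oblivious algorithm meets the targets on all instances formed from these classes.
\item Every class in the set is admissible.
\item TDO is well defined and meets the targets on all instances formed from these classes.
\end{enumerate}
\end{theorem}

The proof needs one more lemma, which bounds the target of a single job.

\begin{lemma}\label{onejob}
If all classes are admissible, then for every feasible $\mathbf x^*$ and every job $j$, TDO satisfies
\[
H_{j,L_j}(X^*_j)\le F_j(X_j)+\sum_{t=a_j}^{d_j}\lambda_{tj}(x^*_{tj}-x_{tj}).
\]
\end{lemma}
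\begin{proof}
The right side equals $u_{d_jj}+\sum_t\lambda_{tj}x^*_{tj}\ge0$, which settles the case $X_j^*=0$. Otherwise, among the slots with $x^*_{tj}>0$, let $\tau$ have the smallest price. The job is not blocked in that slot, so by \eqref{cover},
\[
H_{j,L_j}(X_j^*)\le u_{\tau j}+\lambda_{\tau j}X_j^*\le u_{d_jj}+\sum_t\lambda_{tj}x^*_{tj}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
Clearly 3) implies 1), and 1) implies 2) by Theorem \ref{converse}. Assume 2). Summing Lemma \ref{onejob} over the jobs gives
\[
\sum_jH_{j,L_j}(X_j^*)\le P+\sum_t\langle\boldsymbol\lambda_t,\mathbf x_t^*-\mathbf x_t\rangle.
\]
By line 5, no term of the last sum is positive.
\end{proof}

\begin{corollary}\label{ratio}
With the targets $H_{j,k}=F_j/\gamma(F_j,D_j)$, TDO satisfies, for every feasible $\mathbf x^*$,
\[
P\ge\sum_j\frac{F_j(X_j^*)}{\gamma(F_j,D_j)}.
\]
For any set of pairs $(F,D)$, the optimal deadline oblivious competitive ratio is $\sup\gamma(F,D)$. Randomization does not lower it. If the number of users is unrestricted, knowledge of the deadlines does not lower it either.
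\end{corollary}
\begin{proof}
Apply Theorems \ref{key} and \ref{converse} to \eqref{gamma}.
\end{proof}

Two remarks concern the use of this result.
\begin{enumerate}
\item The transmitted amounts respect the job sizes exactly, even if a whole job fits in one slot.
\item The bound $D$ enters TDO only through the targets, and any upper bound on $\gamma(F,D)$ gives admissible targets. Corollary \ref{universal} provides one that is valid for all rewards.
\end{enumerate}

\subsection{Lightweight Algorithm}
In general, evaluating \eqref{curve} is a one-dimensional maximization. It has a closed form for $F(y)=w\min\{y,Y\}$ and admissible targets $H_k=(1-\eps)F$ with $\eps>0$. Normalize $w=Y=1$, and let $\omega=\eps+M(0)$. The supremum in \eqref{curve} is attained at $z=1$ or approached as $z\to\infty$, which gives
\[
p(x)=\Big(1-\frac{\omega}{1-x}\Big)^+\ \text{ for }x<1,
\]
and $p(x)=0$ for $x\ge1$. A job thus stores one number. It starts at $\omega=\eps$ and is updated by $\omega\leftarrow\omega/(1-x)$ until the price reaches zero, where the price then stays. This is the penalty rule of \cite{lmp} mentioned in the introduction.

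\section{Dependence on Lifetimes and Rewards}
Theorem \ref{key} reduces questions about schedulers to the inequality \eqref{test}. We now study that inequality for all rewards at once, for a fixed reward of finite size, and for power rewards.

\subsection{Arbitrary Rewards and Inaccurate Estimates}
A \emph{loss profile} is a sequence $0\le\eps_1\le\eps_2\le\dots\le1$, indexed by $k\le D$. We call it \emph{achievable} if a deadline oblivious algorithm meets the targets $H_k=(1-\eps_k)F$ for all rewards $F$.

\begin{theorem}\label{profiles}
A loss profile is achievable if and only if, for every integer $1\le m\le D$ and all $h_1,\dots,h_{m-1}\in[0,1)$,
\begin{equation}\label{prof}
\sum_{k<m}h_k\le\eps_m+u_{m-1},
\end{equation}
where $u_0=0$ and $u_k=(u_{k-1}+\eps_kh_k)/(1-h_k)$. The condition is already necessary for $F(y)=\min\{y,1\}$.
\end{theorem}
\begin{proof}
For necessity, take $F(y)=\min\{y,1\}$ and the test with these $h_k$, with $h_m=1$ and all $z_k=1$. The recursion says that $s_{k+1}u_k=s_ku_{k-1}+q_k\eps_k$. Summing it gives
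\[
\E H_L(z_L)=1-\E\eps_L=1-s_m(\eps_m+u_{m-1}).
\]
On the other hand, $\E y_L=1$ and $y_m=1+\sum_{k<m}h_k$, so $\E F(y_L)\le1-s_m\sum_{k<m}h_k$. As $s_m>0$, \eqref{test} implies \eqref{prof}.

For sufficiency, fix a test and a reward. At the finitely many points $y_k$ and $z_k$, the reward agrees with a non-negative combination of functions $\min\{y,b\}$, namely its piecewise linear interpolant. By linearity and scaling we may take $F(y)=\min\{y,1\}$. We may also assume $z_k\le1$, since truncating $z_k$ preserves the left side of \eqref{test} and cannot increase the right side.

If all $y_k<1$, then $\E F(y_L)=\E z_L$ and \eqref{test} holds. Otherwise let $r$ be the first index with $y_r\ge1$. Define $u_0,\dots,u_{r-1}$ by the recursion, with $x_k<1$ in place of $h_k$. Put $\lambda_k=1-\eps_k-u_k$ for $k<r$, and $\lambda_k=0$ for $k\ge r$. For $k<r$ we have $u_k-u_{k-1}=(1-\lambda_k)x_k$, so $u_k=y_k-S_k$ and
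\[
F(y_k)-S_k+\lambda_kz_k=(1-\eps_k)z_k+u_k(1-z_k)\ge H_k(z_k).
\]
For $k\ge r$, condition \eqref{prof} applied to $x_1,\dots,x_{r-1}$ gives
\[
F(y_k)-S_k=1-y_{r-1}+u_{r-1}\ge1-\eps_r\ge H_k(z_k).
\]
Lemma \ref{weak} and Theorem \ref{key} complete the proof.
\end{proof}

Let $\xi_D=(1-1/D)^D$, which increases to $\xi_\infty=1/e$. Constant profiles recover the constant of \cite{fn,jez}, with $D$ bounding only the lifetimes.

\begin{corollary}\label{universal}
$\max_F\gamma(F,D)=1/(1-\xi_D)\le e/(e-1)$.
\end{corollary}
\begin{proof}
For a constant profile $\eps$, the recursion gives $\eps+u_k=(\eps+u_{k-1})/(1-h_k)$. Thus \eqref{prof} reads $\eps\ge(\sum_{k<m}h_k)\prod_{k<m}(1-h_k)$. These $m$ factors add up to $m-1$. By the AM--GM inequality their product is at most $\xi_m$, with equality at $h_k=1/m$.
\end{proof}

Suppose next that the BS has only an estimate $K$ of the lifetime bound, which jobs may exceed by any amount.

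\begin{corollary}\label{estimate}
Let $D=\infty$, let $K\ge1$ be an integer, and let $0\le\eps\le\eps'\le1$. The profile equal to $\eps$ for $k\le K$ and to $\eps'$ for $k>K$ is achievable if and only if $\eps\ge\xi_K$ and
\begin{equation}\label{frontier}
\eps'\ge\eps+\sup_{0\le a<1}\Big[e^{a-1}-\eps\Big(1-\frac aK\Big)^{-K}\Big].
\end{equation}
\end{corollary}
\begin{proof}
The conditions \eqref{prof} with $m\le K$ amount to $\eps\ge\xi_K$. For $m>K$, put $a=\sum_{k\le K}h_k$ and $\tau=\sum_{K<k<m}h_k$. The recursion gives
\[
\eps'+u_{m-1}=\frac{\eps'-\eps+\eps\prod_{k\le K}(1-h_k)^{-1}}{\prod_{K<k<m}(1-h_k)}.
\]
For fixed $a\in[0,K)$ and $\tau\ge0$, the infimum of this expression is $w(a)e^\tau$, where $w(a)=\eps'-\eps+\eps(1-a/K)^{-K}$. It is approached by taking the $h_k$ equal within each group and letting $m\to\infty$. The remaining conditions therefore say that $w(a)\ge\sup_{\tau\ge0}(a+\tau)e^{-\tau}$.

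For $a<1$ this supremum is $e^{a-1}$, which gives \eqref{frontier}. For $1\le a<K$ it is $a$. In that range the condition follows from $\eps\ge\xi_K$ and Bernoulli's inequality, because
\[
w(a)\ge\Big(1+\frac{a-1}{K-a}\Big)^K\ge a.\qedhere
\]
\end{proof}

With unrestricted users, deadlines do not improve the worst-case ratio. They do improve the finer guarantee \eqref{targets}.

\begin{corollary}\label{price}
Let $D=\infty$. A deadline aware algorithm meets the targets $H_k=(1-\xi_k)F$ for all rewards. In contrast, the only achievable loss profile with $\eps_k\le1/e$ for all $k$ is the constant profile $1/e$.
\end{corollary}
\begin{proof}
For the first claim, run TDO with $D_j=L_j$ and use Corollary \ref{universal}. For the second, raising losses preserves achievability, so \eqref{frontier} holds with $K=1$, $\eps=\eps_1$ and $\eps'=1/e$. At $a=0$, the bracket and its derivative both equal $1/e-\eps_1$. If this number were positive, the supremum would exceed it and \eqref{frontier} would fail.
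\end{proof}

\subsection{Strict Gain for Jobs of Finite Size}
By Theorem \ref{converse}, a ratio that is valid for $F$ regardless of lifetimes, such as that of \cite{ef}, is at least $\gamma(F,\infty)$.

\begin{theorem}\label{strict}
If $F$ has finite size $Y$ and finite initial slope $\mu=F'_+(0)$, then
\[
1=\gamma(F,1)<\gamma(F,2)<\gamma(F,3)<\dots<\gamma(F,\infty).
\]
\end{theorem}
\begin{proof}
Write $\gamma_D=\gamma(F,D)$. For a test, put $Z=\E F(z_L)$, $Q=\E F(y_L)$ and $b=\E F'_+(y_L)$.

We first show by induction that $\gamma_D$ is attained for finite $D$. This is clear if $D=1$ or $\gamma_D=\gamma_{D-1}$. Otherwise take a maximizing sequence of tests. After truncating and padding, they have length $D$ and $z_k\le Y$, so they lie in a compact set. Unless $Q\to0$, a subsequence converges to a maximizer. If $Q\to0$, then $y_L\to0$ in probability, and so $b\to\mu$. Let $Q'$ be the value of $Q$ for the test with its first step deleted. Then
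\begin{align*}
Z&\le\mu x_1+(1-h_1)\gamma_{D-1}Q',\\
Q&\ge bx_1+\E F(y_L-x_1)=bx_1+(1-h_1)Q'.
\end{align*}
Hence $Z/Q\le\max\{\mu/b,\gamma_{D-1}\}\to\gamma_{D-1}$, a contradiction.

Next we find a maximizer with $x_1>0$ and $bx_1<F(x_1)$. If $\gamma_D=1$, take the one-step test with $z_1=Y$, for which $b=0$. If $\gamma_D>1$, take any maximizer and delete its initial steps with $x_k=0$, which preserves $Z/Q$. By concavity, $F'_+(y_L)\le F(x_1)/x_1$. If equality held almost surely, $F$ would be linear on $[0,y_L]$ almost surely. Then $Q=\mu\E y_L=\mu\E z_L\ge Z$, contrary to $\gamma_D>1$.

Finally, for $0<\eta<h_1$, replace the first step of this maximizer by the two steps $(\eta,z_1)$ and $(\frac{h_1-\eta}{1-\eta},z_1)$. The law of $z_L$, and hence $Z$, is unchanged. Probability $\eta$ moves from level $x_1$ to level $\eta z_1$, and all the old levels rise by
\[
\delta=\eta z_1\frac{h_1-\eta}{1-\eta}\le\eta x_1.
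\]
The new denominator is
\begin{multline*}
\E F(y_L+\delta)-\eta F(x_1+\delta)+\eta F(\eta z_1)\\
\le Q-\eta\big(F(x_1)-bx_1\big)+\mu z_1\eta^2,
\end{multline*}
which is less than $Q$ for small $\eta$. Thus $\gamma_{D+1}>\gamma_D$.
\end{proof}

\subsection{Power Rewards}
The worst-case ratio $1/(1-\xi_D)$ is within $O(1/D)$ of its limit. A lifetime bound is worth more for power rewards. Throughout this subsection, $F(y)=y^\alpha$ with $Y=\infty$, $0<\alpha<1$ and $\beta=1-\alpha$.

\begin{theorem}\label{power}
For this reward, $\gamma(F,\infty)=\alpha^{-\alpha}$, and as $D\to\infty$,
\[
\gamma(F,D)=\alpha^{-\alpha}\Big(1-\big(\beta(2\pi^2\alpha)^{1/3}+o(1)\big)D^{-2/3}\Big).
\]
\end{theorem}

The limit $\alpha^{-\alpha}$ belongs to the lifetime-free theory \cite{dj}, and is familiar from sharp martingale inequalities \cite{wang}. Our concern is the dependence on $D$. We will use the weighted AM--GM inequality in the form
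\begin{equation}\label{amgm}
\inf_{z>0}\frac{u+\lambda z}{z^\alpha}=\Big(\frac\lambda\alpha\Big)^\alpha\Big(\frac u\beta\Big)^\beta\qquad(u,\lambda\ge0).
\end{equation}
For $u,\lambda>0$ the minimizer is $z=\alpha u/(\beta\lambda)$. Fix $c\in(\alpha^\alpha,1)$. By \eqref{amgm}, the line $1-\sigma+\lambda z$ lies above $cz^\alpha$ exactly when $\sigma<1$ and
\[
\lambda\ge A(\sigma):=\alpha c^{1/\alpha}\Big(\frac{\beta}{1-\sigma}\Big)^{\beta/\alpha}.
\]
The function $A$ is increasing and convex, and tends to infinity as $\sigma\uparrow1$.

\begin{lemma}\label{recursion}
For finite $D$, we have $c\le1/\gamma(F,D)$ if and only if there are $\sigma_0=0$ and $\sigma_1,\dots,\sigma_D\in[0,1)$ such that, for $1\le k\le D$,
\begin{equation}\label{rec}
\sigma_k\ge\sigma_{k-1}r^\alpha+A(\sigma_k)(1-r)\quad\text{for all }r\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
Suppose that such numbers exist. By continuity it suffices to check tests with $x_1>0$. Put $\lambda_k=A(\sigma_k)y_k^{\alpha-1}$. Induction, using \eqref{rec} at $r=y_{k-1}/y_k$, gives $S_k\le\sigma_ky_k^\alpha$. Hence
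\[
F(y_k)-S_k+\lambda_kz_k\ge y_k^\alpha\Big(1-\sigma_k+A(\sigma_k)\frac{z_k}{y_k}\Big)\ge cz_k^\alpha,
\]
and Lemma \ref{weak} applies.

Conversely, let $H_k=cF$ be admissible. We construct the sequence while maintaining $\sigma_{k-1}y^\alpha\le W_k(y)$ for all $y\ge0$. This holds for $k=1$. Let $\Sigma$ be the compact interval of those $\sigma\in[0,1)$ with $A(\sigma)\le\alpha$ and, if $k<D$, with $\sigma\le W_{k+1}(1)$.

Given $r\in[0,1]$, apply Lemmas \ref{reserve} and \ref{tangent} with $y=r$, $S=\sigma_{k-1}r^\alpha$, $x=1-r$ and $\lambda=p(x)\le F'(1)=\alpha$. Put $\sigma=S+\lambda x$. Inequality \eqref{dom} gives $\sigma<1$ and $A(\sigma)\le\lambda$. It follows that $\sigma\in\Sigma$ and
\[
\sigma-\sigma_{k-1}r^\alpha-A(\sigma)(1-r)\ge0.
\]
The left side is continuous on $\Sigma\times[0,1]$, concave in $\sigma$ and convex in $r$. By the minimax theorem \cite{sion}, a single $\sigma_k\in\Sigma$ satisfies this inequality for all $r$. The invariant persists, since $W_{k+1}(0)\ge0$ and, by scaling, $W_{k+1}(y)=y^\alpha W_{k+1}(1)$ for $y>0$.
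\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Write $c=\alpha^\alpha e^\eta$ with $\eta>0$ small. For $\sigma\in(0,1)$, put $\theta=A(\sigma)/(\alpha\sigma)$. Then
\begin{equation}\label{theta}
\alpha\ln\theta=\eta+\alpha\ln\frac\alpha\sigma+\beta\ln\frac\beta{1-\sigma}.
\end{equation}
The last two terms form a relative entropy, so $\theta>1$.

At $r=0$, \eqref{rec} says that $\sigma_k$ lies in $I=\{\sigma\in(0,1):A(\sigma)\le\sigma\}$. For $r>0$, divide by $r^\alpha$ and apply \eqref{amgm} with $u=\sigma_k-A(\sigma_k)$ and $\lambda=A(\sigma_k)$. The restriction $r\le1$ does not affect the infimum, because $\theta>1$ gives $\alpha u<\beta\lambda$. Thus \eqref{rec} is equivalent to $\sigma_k\in I$ and $\sigma_{k-1}\le\sigma_k-\Delta(\sigma_k)$, where
\[
\Delta(\sigma)=\sigma\big(1-\psi(\theta)\big),\qquad\psi(\theta)=\theta^\alpha\Big(\frac{1-\alpha\theta}\beta\Big)^\beta.
\]
The function $\psi$ decreases strictly from $1$ to $0$ on $[1,1/\alpha]$. In particular, the only condition for $k=1$ is $\sigma_1\in I$. Let $D(\eta)$ be the greatest length of such a sequence. By Lemma \ref{recursion}, $c\le1/\gamma(F,D)$ exactly when $D\le D(\eta)$.

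Put $v=\sigma-\alpha$. As $(\eta,v)\to0$, the relative entropy in \eqref{theta} is $(1+o(1))v^2/(2\alpha\beta)$, and $1-\psi(\theta)=(1+o(1))\alpha(\theta-1)^2/(2\beta)$. Therefore
\[
\Delta(\sigma)=(1+o(1))g(v),\qquad g(v)=\frac1{2\beta}\Big(\eta+\frac{v^2}{2\alpha\beta}\Big)^2.
\]
In the same limit $g'\to0$, so $g$ varies by $o(g(v))$ on $[v-\Delta(\sigma),v]$. Given $\kappa\in(0,1)$, we can thus fix $\delta>0$ such that $\eta\le\delta$ and $|v|\le\delta$ imply $\sigma\in I$ and
\begin{equation}\label{unit}
1-\kappa\le\int_{v-\Delta(\sigma)}^v\frac{dw}{g(w)}\le1+\kappa.
\end{equation}
Moreover,
\[
\int_{-\infty}^\infty\frac{dw}{g(w)}=C\eta^{-3/2},\qquad C=\pi\beta\sqrt{2\alpha\beta},
\]
and the range $|w|>\delta$ contributes $O(1)$ as $\eta\downarrow0$.

Consider any valid sequence. If $\sigma\in I$ and $|v|>\delta$, then $\sigma\ge A(0)\ge\alpha^2\beta^{\beta/\alpha}$, and \eqref{theta} keeps $\theta$ away from $1$. So $\Delta(\sigma)$ is bounded below uniformly in $\eta$, and the sequence has $O(1)$ such terms. The intervals $(\sigma_k-\Delta(\sigma_k),\sigma_k]$ are disjoint. By \eqref{unit}, there are at most $C\eta^{-3/2}/(1-\kappa)$ other terms.

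For the opposite bound, start at $\alpha+\delta$ and iterate $\sigma\mapsto\sigma-\Delta(\sigma)$, keeping the terms that are at least $\alpha-\delta$. In reverse order they form a valid sequence. Their intervals of integration in \eqref{unit} cover $[-\delta,\delta]$, so there are at least $C\eta^{-3/2}/(1+\kappa)-O(1)$ of them.

As $\kappa$ was arbitrary, $D(\eta)=(1+o(1))C\eta^{-3/2}$. Inverting this relation gives
\[
\gamma(F,D)=\alpha^{-\alpha}\exp\big(-(1+o(1))(C/D)^{2/3}\big),
\]
and $C^{2/3}=\beta(2\pi^2\alpha)^{1/3}$. Finally, tests have finite length, so $\gamma(F,\infty)=\lim_D\gamma(F,D)$.
\end{proof}

\section{Numerical Results}
Table \ref{tab} evaluates our formulas to three decimals. Its entries are worst-case values, not simulation results, and no proof depends on them.

\textbf{Competitive ratios:} The first two rows come from Corollary \ref{universal} and Lemma \ref{recursion}. For square-root rewards and lifetimes of at most ten slots, the optimal ratio is $1.210$. The best bound that uses only the reward is $1.414$, and the best bound that uses only the lifetime is $1.535$.

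\textbf{Inaccurate estimates:} The last two rows evaluate Corollary \ref{estimate} at $\eps=\xi_K$. With the estimate $K=5$, the targets can count $67.2\%$ of the offline reward from jobs that respect the estimate, and still $62.0\%$ from jobs that outlive it. A constant profile can count at most $63.2\%$ from both.

\begin{table}[t]
\centering
\caption{Optimal ratios and target fractions}\label{tab}
\begin{tabular}{lccccc}
\toprule
$D$ or $K$ & 2 & 3 & 5 & 10 & limit\\
\midrule
$\max_F\gamma(F,D)$ & 1.333 & 1.421 & 1.487 & 1.535 & 1.582\\
$\gamma(\sqrt y,D)$ & 1.061 & 1.099 & 1.147 & 1.210 & 1.414\\
\midrule
$1-\eps$ & 0.750 & 0.704 & 0.672 & 0.651 & 0.632\\
$1-\eps'$ & 0.588 & 0.609 & 0.620 & 0.627 & 0.632\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
For concave rewards over convex rate regions, single-user tests decide which sums of targets, non-increasing in the lifetime, a deadline oblivious scheduler can guarantee. TDO attains all of them, and hence the optimal competitive ratio for every reward and lifetime bound. Several questions remain. Our converse for deadline aware algorithms uses many users, and we have not determined how much deadlines help in a small cell. We assume that the program in each slot is solved exactly, and have not analyzed approximate solutions. We have also not treated the stochastic timely-throughput constraints of \cite{ees}, which ask for guarantees to individual users.

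\end{document}
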